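# Fisher information and the sampling threshold for oracle efficiency with dense functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many equally spaced noisy readings $N$ per curve are needed to reproduce the average of $n$ random curves with uniform error $o_P(n^{-1/2})$. For a mean function with $p$ bounded derivatives, the available results require at least $N\gg n^{1/(2p)}\log n$. We consider independent errors that are symmetric or homoscedastic, with scale bounded away from zero and infinity. The curves satisfy a Kolmogorov moment condition with exponent above $p$, and $N$ grows polynomially. In this setting the logarithmic factor is necessary if and only if the error law has finite Fisher information. For uniform, exponential, triangular and discrete errors the exact threshold is $n^{1/(2p)}$, as it is without noise. Under two regularity conditions on the error law, the threshold is $n^{1/(2p)}\{1+\log n/\mathcal I(1/n)\}$, where $\mathcal I$ is the smoothed Fisher information. These thresholds are attained by a corrected spline estimator that does not know the error law. When the variance function is positive, it yields a feasible and asymptotically correct simultaneous confidence band.

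**Keywords:** B-spline; confidence band; Fisher information; functional data; oracle efficiency

**AMS Subject Classifications:** Primary: 62R10; Secondary: 62G08, 62G15

## 1. Introduction

Inference for functional data usually starts from the mean curve. Let $\eta_1,\dots,\eta_n$ be iid copies of a continuous process $\eta$ on $[0,1]$, with mean $m$ and covariance function $G$. The curves are recorded with error on the grid $x_j=j/N$:

$$Y_{ij}=\eta_i(x_j)+\sigma(x_j)\varepsilon_{ij},\qquad 1\le i\le n,\ 1\le j\le N. \tag{1}$$

The $\varepsilon_{ij}$ are independent of the curves and iid with law $F$, mean 0 and variance 1. If the curves were available, one would use $\bar m=n^{-1}\sum_i\eta_i$. An estimator is called oracle efficient when its uniform distance from $\bar m$ is $o_P(n^{-1/2})$. It then inherits the Gaussian limit and the simultaneous confidence band of $\bar m$.

Cao, Yang and Todem (2012, Theorem 2.1) proved oracle efficiency of the least-squares spline of order $p$ when $m\in C^{p-1,1}[0,1]$. Their conditions on the knots require $N\gg n^{1/(2p)}\log^2n$. Degras (2011) obtained bands by local linear smoothing, and Cai and Yuan (2011) located the phase transition for $L^2$ loss at $n^{1/(2p)}$. Cai and Hu (2024, Theorem 3) proved oracle efficiency for random designs when $N\gg n^{1/(2p)}\log n$. For a common grid, Berger, Hermann and Holzmann (2024) found the minimax uniform rate

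$$N^{-p}+\{\log(nN)/(nN)\}^{p/(2p+1)}+n^{-1/2}. \tag{2}$$

The middle term places the threshold at $n^{1/(2p)}\log n$. Their lower bound is proved for Gaussian errors, and their Remark 3 expects no faster rate for other nondegenerate error laws.

We show that the threshold does depend on the error law. Under the assumptions of Section 2, the factor $\log n$ is necessary exactly when $F$ has finite Fisher information. For many standard laws it disappears, together with the middle term of (2). For a regular class of laws we find the exact threshold, and every power of $\log n$ between 0 and 1 occurs. Our estimator does not know $F$.

Uniform errors show how this can happen. Let $\varepsilon$ be uniform on $[-b,b]$, and let $g(y)$ be the multiple of $2b$ nearest to $y$. For $|t|\le b$,

$$Eg(\varepsilon+t)=t,\qquad Eg^2(\varepsilon+t)=2b|t|,$$

as is familiar from dithered quantisation (Gray and Stockham 1993). Suppose that neighbouring readings locate $\eta_i(x_j)$ up to a small error $t$. Applying $g$ to the residual then removes this error on average and adds very little variance. We prove that an approximate version of $g$ exists whenever the Fisher information is infinite, and that it can be learned from the data.

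Several ingredients have precedents.

- Learning the score of a symmetric law goes back to Stone (1975), and a penalised quadratic criterion for scores to Cox (1985).
- Smoothed Fisher information was developed for location estimation by Gupta, Lee, Price and Valiant (2022) and Gupta, Lee and Price (2023).
- Jirak, Meister and Reiß (2014) exploit one-sided errors in nonparametric regression. Kassi and Patilea (2025) use neighbouring observations as control variates in random designs.
- Our derivative constraints are those of Bhattacharyya (1946). Related constraints underlie higher-order orthogonality (Mackey, Syrgkanis and Zadik 2018; Bonhomme, Jochmans and Weidner 2024; Jin, Mackey and Syrgkanis 2025).

The difficulty in model (1) is that the local fluctuations of the curves have unknown, possibly asymmetric laws that change along the grid. A first-order score correction can then leave a bias much larger than $n^{-1/2}$. The main analytic step, Proposition 3.1, shows that under a roughness condition on $F$ this bias can be removed to any fixed order while keeping the variance at the inverse smoothed Fisher information.

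Section 2 defines the estimator and states the results. Section 3 decomposes its error. Section 4 describes the computation and the confidence band, and Section 5 treats specific error laws. The remaining proofs are in the appendix.

## 2. Main results

Write $\chi=\eta-m$ and $\sigma_j=\sigma(x_j)$. Fix an integer $p\ge1$ and constants $M\ge1$, $q\ge2$, $\beta\in(0,1]$ and $\theta>1/(2p)$, with $q\beta>p$. We make the following assumptions.

**(B1)** $m\in C^{p-1,1}[0,1]$ and $\|m^{(l)}\|_\infty\le M$ for $0\le l\le p$.

**(B2)** $E|\chi(0)|^q\le M$ and $E|\chi(x)-\chi(x')|^q\le M|x-x'|^{q\beta}$ for all $x,x'$.

**(B3)** $M^{-1}\le\sigma(x)\le M$ for all $x$. In addition, either **(S)** $F$ is symmetric or **(H)** $\sigma$ is constant, and it is known which case applies.

**(B4)** $n^{1/(2p)}/\log n\le N\le n^\theta$.

These assumptions and those of Cao et al. (2012) are not nested. We do not need summable eigenfunctions, a strong approximation or a smooth $\sigma$, but we add (B2) and (B3). For suitable constants, (B2) holds for every Gaussian process with Hölder covariance. It also holds for $p\le4$ in their model with finitely many Lipschitz eigenfunctions under their moment condition (A5′). Example 5.3 shows that the alternative in (B3) cannot simply be dropped.

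Let $\mathcal P$ be the class of laws of $\eta$ satisfying (B1) and (B2). The law $F$ and the function $\sigma$ are fixed. All $O_P$ statements are uniform over $\mathcal P$. We call $\hat m$ *oracle efficient* if

$$\sup_{\mathcal P}P\{n^{1/2}\|\hat m-\bar m\|_\infty>t\}\to0\quad\text{for every }t>0 .$$

Let $I(F)\in[1,\infty]$ be the Fisher information of $F$ for location. Let $f_r$ be the density of $\varepsilon+rZ$, where $Z$ is an independent standard normal variable, and put

$$\mathcal I(r)=\int\frac{(f_r')^2}{f_r},\qquad \mathcal J(r)=\min\Big\{\Big(\int\frac{(f_r'')^2}{f_r}\Big)^{1/2},\ \int|f_r'''|\Big\}.$$

It is standard that $(1+r^2)^{-1}\le\mathcal I(r)\le r^{-2}$ and that $\mathcal I(r)\uparrow I(F)$ as $r\downarrow0$. For laws with $I(F)=\infty$, the exact threshold uses two conditions, each required for all small $r$.

**(F1)** $\mathcal J(r)\ge r^{-\epsilon}$ for some $\epsilon\in(0,1]$.

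**(F2)** $\min\{\mathcal I(r^2),\log(1/r)\}\le C\,\mathcal I(r)$ for some $C$.

They exclude laws whose irregularity appears only on widely separated scales. By Lemma A.3(c), both hold when $\mathcal I(r)$ grows at least like a power of $1/r$.

To define the estimator, set

$$a=\frac{q\beta-p}{10pq},\qquad \delta=n^{-a/4},\qquad\lambda=\delta^{1/2},\qquad L=\lceil2/a\rceil ,$$

and let $k$ be the smallest odd integer not below $n^a$. Note that $n\delta^{2L}\le1$. Let $\mathbb H$ be the Sobolev space on $\mathbb R$ with norm $\|g\|_{\mathbb H}^2=\sum_{l=0}^{L+2}\int(g^{(l)})^2$.

*Step 1.* For each $j$, divide the $k^2$ indices nearest to $j$, excluding $j$, into $k$ blocks of size $k$. Let $\tilde\eta_{ij}$ be the median of the $k$ block averages of the readings of subject $i$. Put $R_{ij}=Y_{ij}-\tilde\eta_{ij}$.

*Step 2.* Divide the subjects into two halves. For a half $\mathcal D$, write $\mathbb P_{\mathcal D,j}u=|\mathcal D|^{-1}\sum_{i\in\mathcal D}u(R_{ij})$ and

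$$\mathcal Q_{\mathcal D,j}(g)=\mathbb P_{\mathcal D,j}g^2+\lambda\|g\|_{\mathbb H}^2+\sum_{l=1}^Ln\delta^{2l-1}\big(\mathbb P_{\mathcal D,j}g^{(l)}-1_{\{l=1\}}\big)^2. \tag{3}$$

Under (S), let $\hat g_{\mathcal D,j}$ minimise $\mathcal Q_{\mathcal D,j}$ over the odd functions in $\mathbb H$. Under (H), let $\hat g_{\mathcal D,j}$ be, for every $j$, the minimiser of $\mathcal Q_{\mathcal D,1}$ over $\mathbb H$. Let $\hat v_{\mathcal D}$ be the largest of the minimum values obtained from $\mathcal D$, and put $\hat v=\max_{\mathcal D}\hat v_{\mathcal D}$.

*Step 3.* Let $\hat g_{ij}$ be the function $\hat g_{\mathcal D,j}$ from the half that does not contain $i$. Put

$$\bar Y_j^*=n^{-1}\sum_i\{\tilde\eta_{ij}+\hat g_{ij}(R_{ij})\},\qquad \bar Y_j=n^{-1}\sum_iY_{ij}.$$

Let $\Pi_K$ be the least-squares fit on the grid by splines of order $p$ with $K$ equal subintervals. With $\kappa_p$ as in Lemma A.1, define

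$$\hat m=\Pi_{\hat K}\bar Y^*+\frac1N\sum_{j=1}^N(\bar Y_j-\bar Y_j^*),\qquad \hat K=\min\Big\{\lfloor\kappa_pN\rfloor,\Big\lceil\Big(\frac{nN}{\hat v\log n}\Big)^{1/(2p+1)}\Big\rceil\Big\}. \tag{4}$$

The estimator uses $p,q,\beta$ and the case in (B3). It does not use $F$, $\sigma$ or $M$.

**Theorem 2.1.** *Assume* (B1)–(B4), *and let*

$$T_n=n^{1/(2p)}\Big\{1+\frac{\log n}{\mathcal I(1/n)}\Big\}.$$

(i) *For every $F$, if $N/T_n$ does not tend to infinity, then no estimator is oracle efficient, even one that knows $F$ and $\sigma$.*

(ii) *Suppose that $I(F)<\infty$, or that $F$ satisfies* (F1) *and* (F2). *If $N/T_n\to\infty$, then $\hat m$ is oracle efficient.*

(iii) *For every $F$ with $I(F)=\infty$, there is a sequence $u_n\to0$ such that $\hat m$ is oracle efficient whenever $N\ge u_n\,n^{1/(2p)}\log n$.*

**Remark 2.2.** Under (B1)–(B4), the condition $N\gg n^{1/(2p)}\log n$ is therefore necessary if and only if $I(F)<\infty$. If $\mathcal I(r)$ grows at least like a power of $1/r$, the necessary and sufficient condition is $N\gg n^{1/(2p)}$. The latter condition is needed even when there are no measurement errors.

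Parts (ii) and (iii) come from a bound valid for every $F$. Define

$$v_n=\min\big\{Eg^2(\varepsilon)+\lambda\|g\|^2_{\mathbb H}:\ g\in\mathbb H,\ Eg^{(l)}(\varepsilon)=1_{\{l=1\}}\text{ for }1\le l\le L\big\}. \tag{5}$$

**Theorem 2.3.** *Under* (B1)–(B4), *there is $c>0$ such that*

$$\|\hat m-\bar m\|_\infty=O_P\Big\{N^{-p}+\Big(\frac{v_n\log n}{nN}\Big)^{p/(2p+1)}+n^{-1/2-c}\Big\}.$$

*In particular, $\hat m$ is oracle efficient if*

$$N\big/\{n^{1/(2p)}(1+v_n\log n)\}\to\infty. \tag{6}$$

If $v_n\log n$ is bounded, as it is for the laws of Example 5.1, the middle term is $O(N^{-p}+n^{-1/2})$. Then $\|\hat m-m\|_\infty=O_P(N^{-p}+n^{-1/2})$ throughout the range (B4), and the intermediate regime in (2) is absent.

**Corollary 2.4.** *Assume* (B1)–(B4) *and* (6); *the latter holds in cases* (ii) *and* (iii) *of Theorem 2.1. Fix the law of $\eta$, and suppose that $G(x,x)>0$ on $[0,1]$. Then $n^{1/2}(\hat m-m)$ converges weakly in the uniform norm to a centred Gaussian process with covariance $G$. Moreover, with $\hat s$ and $\hat Q_{1-\alpha}$ as in Section 4, for every $\alpha\in(0,1)$,*

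$$P\big\{|\hat m(x)-m(x)|\le n^{-1/2}\hat s(x)\hat Q_{1-\alpha}\ \text{ for all }x\in[0,1]\big\}\to1-\alpha .$$

## 3. Error decomposition for the corrected spline estimator

From now on (B1)–(B4) hold and $n$ is large. The positive constants $c,C$ may depend on $F,M,p,q,\beta,\theta$ and may change from line to line.

Let $\Delta_{ij}=\eta_i(x_j)-\tilde\eta_{ij}$. Then $R_{ij}=\sigma_j\varepsilon_{ij}+\Delta_{ij}$, and $\Delta_{ij}$ is independent of $\varepsilon_{ij}$. The quantity $\mu_i=\int\hat g_{ij}(\sigma_jy)\,dF(y)$ does not depend on $j$: it is zero under (S), and its integrand is free of $j$ under (H). Put

$$e_j=n^{-1}\sum_i\{\hat g_{ij}(\sigma_j\varepsilon_{ij})-\mu_i\},\qquad d_j=n^{-1}\sum_iD_{ij},$$

$$D_{ij}=\hat g_{ij}(\sigma_j\varepsilon_{ij}+\Delta_{ij})-\hat g_{ij}(\sigma_j\varepsilon_{ij})-\Delta_{ij}.$$

Then $\bar Y_j^*=\bar m(x_j)+n^{-1}\sum_i\mu_i+e_j+d_j$. Since $\Pi_K$ reproduces constants,

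$$\hat m-\bar m=(\Pi_{\hat K}\bar m-\bar m)+\Pi_{\hat K}e+\Pi_{\hat K}d+\frac1N\sum_j(\sigma_j\bar\varepsilon_j-e_j-d_j), \tag{7}$$

where $\bar\varepsilon_j=n^{-1}\sum_i\varepsilon_{ij}$.

The first two propositions describe the best correction and the learned one.

**Proposition 3.1.** *For every $F$, the minimum in* (5) *is attained and $v_n\le C$. If $I(F)=\infty$, then $v_n\to0$. Under* (F1), *$v_n\le C/\mathcal I(n^{-c})$.*

**Proposition 3.2.** *For each half $\mathcal D$ there is an event, determined by the data in $\mathcal D$ and of probability at least $1-1/n$, on which the following holds for all $j$. With $g=\hat g_{\mathcal D,j}$ and $\gamma(t)=\int g(\sigma_jy+t)\,dF(y)-t$,*

$$\int g^2(\sigma_jy)\,dF(y)\le\hat v_{\mathcal D}\le Cv_n,\qquad\|g\|_{\mathbb H}\le C\delta^{-1/4},$$

$$\sup_{|t|\le\delta}|\gamma(t)-\gamma(0)|\le Cn^{-1/2}\delta^{1/2}.$$

The next three bound the terms of (7).

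**Proposition 3.3.** *Let $\beta_0=(\beta-1/q)/2>0$. There is $\Xi_n=O_P(1)$ such that, for all $K\le\kappa_pN$,*

$$\|\Pi_K\bar m-\bar m\|_\infty\le CK^{-p}+n^{-1/2}K^{-\beta_0}\Xi_n .$$

**Proposition 3.4.** *With probability tending to one uniformly over $\mathcal P$, for all $K\le\kappa_pN$,*

$$\|\Pi_Ke\|_\infty\le C\{\hat vK\log n/(nN)\}^{1/2}+C\delta^{-1/4}n^{-1}\log n .$$

*Also, $N^{-1}\sum_j(\sigma_j\bar\varepsilon_j-e_j)=O_P\{(nN)^{-1/2}\}$.*

**Proposition 3.5.** $\max_j|d_j|=O_P(n^{-1/2}\delta^{1/2})$.

*Proof of Theorem 2.3.* With probability tending to one, $\hat v\le Cv_n\le C$. On this event $\hat K\ge n^{1/(2p+1)}$, and (4) gives

$$\hat K^{-p}+\{\hat v\hat K\log n/(nN)\}^{1/2}\le CN^{-p}+C\{v_n\log n/(nN)\}^{p/(2p+1)}.$$

By Propositions 3.3–3.5 and Lemma A.1, all other contributions to (7) are $O_P(n^{-1/2-c})$. Multiplied by $n^{1/2}$, the middle term of the theorem equals $(n^{1/(2p)}v_n\log n/N)^{p/(2p+1)}$. This gives the last claim. ∎

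*Proof of Theorem 2.1(ii) and (iii).* If $I(F)<\infty$, then $T_n\asymp n^{1/(2p)}\log n$, and (6) follows from $v_n\le C$.

Under (F1) and (F2), put $\mathcal I^\circ(r)=\min\{\mathcal I(r),\log(1/r)\}$. This function is nonincreasing, and $\mathcal I^\circ(r^2)\le C\mathcal I^\circ(r)$ for small $r$. Iterating a fixed number of times gives $\mathcal I^\circ(1/n)\le C\mathcal I^\circ(n^{-c})$. By Proposition 3.1,

$$1+v_n\log n\le\frac{C\log n}{\mathcal I^\circ(n^{-c})}\le\frac{C\log n}{\mathcal I^\circ(1/n)}\le Cn^{-1/(2p)}T_n ,$$

so (6) holds.

For (iii), take $u_n=(v_n+1/\log n)^{1/2}$, which tends to zero by Proposition 3.1. The ratio in (6) is then at least $1/u_n$. ∎

## 4. Implementation

Criterion (3) is a strictly convex quadratic. Its minimiser lies in the span of the representers in $\mathbb H$ of the functionals $g\mapsto g(R_{ij})$, $i\in\mathcal D$, and $g\mapsto\mathbb P_{\mathcal D,j}g^{(l)}$, $l\le L$. Under (S), one takes the odd parts of these representers. Each minimisation is thus a linear system of size at most $n+L$. The tuning constants were chosen to simplify the proofs, and no claim about finite-sample performance is made.

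For the band, let

$$\check\eta_{ij}=\tilde\eta_{ij}-n^{-1}\sum_{i'}\tilde\eta_{i'j},\qquad \hat s_j^2=n^{-1}\sum_i\check\eta_{ij}^2 .$$

Put $\hat s(x)=\hat s_j$ on $(x_{j-1},x_j]$ and $\hat s(0)=\hat s_1$. Draw iid standard normal variables $Z_i$, independent of the data. Then $\hat Q_{1-\alpha}$ is the conditional $(1-\alpha)$ quantile of

$$\max_j\ \hat s_j^{-1}\Big|n^{-1/2}\sum_iZ_i\check\eta_{ij}\Big| .$$

## 5. Examples

Let $F_r$ be the law with density $f_r$. Since $\|(\sqrt{f_r})'\|_2^2=\mathcal I(r)/4$,

$$\big\|\sqrt{f_r}-\sqrt{f_r(\cdot+s)}\big\|_2\le|s|\,\mathcal I(r)^{1/2}/2. \tag{8}$$

Consequently $|F_r(U)^{1/2}-F_r(U+s)^{1/2}|\le|s|\mathcal I(r)^{1/2}/2$ for every Borel set $U$.

**Example 5.1 (no logarithm).** Apply the last inequality with $r=t^2$ and $t\downarrow0$.

- If $F$ has an atom at $y_0$, take $U=[y_0-t/2,y_0+t/2]$ and $s=t$. This gives $\mathcal I(t^2)\ge ct^{-2}$.
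- If $F$ has a density with distinct finite one-sided limits at $y_0$, take $U=[y_0-t,y_0]$ and $s=t$. This gives $\mathcal I(t^2)\ge ct^{-1}$.
- If $F$ is supported in $[y_0,\infty)$ and $F([y_0,y_0+t])\ge ct^{b}$ with $b<2$, take $U=(-\infty,y_0-t]$ and $s=3t$. This gives $\mathcal I(t^2)\ge ct^{b-2}$.

In each case the threshold is $n^{1/(2p)}$. After standardisation, this covers all discrete laws, the uniform and exponential laws, and gamma laws with shape below 2.

**Example 5.2 (intermediate powers).** Fix $\nu\in[0,1)$. Let $F$ have an absolutely continuous density $f$ that is positive exactly on an open interval with at least one finite endpoint. Suppose that $(f')^2/f$ is integrable away from the finite endpoints. Suppose also that, at small distance $t$ from each finite endpoint, the inward derivative of $f$ is of exact order $\log^{-\nu}(1/t)$. We claim that

$$\mathcal I(r)\asymp\log^{1-\nu}(1/r)$$

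and that (F1) holds. Then (F2) also holds, and $T_n\asymp n^{1/(2p)}\log^\nu n$. The triangular law has $\nu=0$.

For the upper bound, take a cutoff $0\le\vartheta\le1$ with $|\vartheta'|\le C/r$ that vanishes within distance $r$ of the endpoints and equals 1 beyond distance $2r$. Fisher information is subadditive over positive measures and is reduced by convolution. The part $(1-\vartheta^2)f$ has mass $O(r^2)$, so after smoothing it contributes $O(1)$. The part $\vartheta^2f$ contributes at most

$$4\int\{(\vartheta\sqrt f)'\}^2\le C\log^{1-\nu}(1/r).$$

For the lower bound, note that $f_r\asymp f$ and $|f_r'|\asymp|f'|$ at inward distances between $\sqrt r$ and a small constant. Integrate $(f_r')^2/f_r$ over this range.

Finally, let $U$ be the interval of radius $\sqrt r$ about an endpoint. Then $F_r(U)\le Cr$, and $f_r'$ changes by at least $c\log^{-\nu}(1/r)$ across $U$. The inequalities

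$$\int|f_r'''|\ge\|f_r''\|_\infty,\qquad \Big(\int_U|f_r''|\Big)^2\le F_r(U)\int\frac{(f_r'')^2}{f_r}$$

give $\mathcal J(r)\ge cr^{-1/2}\log^{-\nu}(1/r)$.

**Example 5.3 (the role of (B3)).** Let $\varepsilon+1$ be standard exponential. With constant $\sigma$, the threshold is $n^{1/(2p)}$. Suppose instead that $\sigma$ is unknown and may be any function with values in $[1,2]$ such that $\sigma-1$ satisfies (B1). Then no estimator is oracle efficient uniformly over $\mathcal P$ and $\sigma$ unless $N\gg n^{1/(2p)}\log n$. The proof is at the end of Section A.3.

## References

Berger, M., Hermann, P., and Holzmann, H. (2024), 'From Dense to Sparse Design: Optimal Rates under the Supremum Norm for Estimating the Mean Function in Functional Data Analysis', arXiv:2306.04550.

Bhattacharyya, A. (1946), 'On Some Analogues of the Amount of Information and Their Use in Statistical Estimation', *Sankhyā*, 8, 1–14.

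Bobkov, S.G. (2024), 'Fisher-Type Information Involving Higher Order Derivatives', arXiv:2412.10200.

Bonhomme, S., Jochmans, K., and Weidner, M. (2024), 'A Neyman-Orthogonalization Approach to the Incidental Parameter Problem in Likelihood Models', arXiv:2412.10304.

Cai, L., and Hu, Q. (2024), 'From Sparse to Dense Functional Data: Phase Transitions from a Simultaneous Inference Perspective', arXiv:2401.17646.

Cai, T.T., and Yuan, M. (2011), 'Optimal Estimation of the Mean Function Based on Discretely Sampled Functional Data: Phase Transition', *The Annals of Statistics*, 39, 2330–2355.

Cao, G., Yang, L., and Todem, D. (2012), 'Simultaneous Inference for the Mean Function Based on Dense Functional Data', *Journal of Nonparametric Statistics*, 24, 359–377.

Cox, D.D. (1985), 'A Penalty Method for Nonparametric Estimation of the Logarithmic Derivative of a Density Function', *Annals of the Institute of Statistical Mathematics*, 37, 271–288.

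de Boor, C. (2001), *A Practical Guide to Splines*, New York: Springer.

Degras, D.A. (2011), 'Simultaneous Confidence Bands for Nonparametric Regression with Functional Data', *Statistica Sinica*, 21, 1735–1765.

Gray, R.M., and Stockham, T.G. (1993), 'Dithered Quantizers', *IEEE Transactions on Information Theory*, 39, 805–812.

Gupta, S., Lee, J.C.H., and Price, E. (2023), 'Finite-Sample Symmetric Mean Estimation with Fisher Information Rate', arXiv:2306.16573.

Gupta, S., Lee, J.C.H., Price, E., and Valiant, P. (2022), 'Finite-Sample Maximum Likelihood Estimation of Location', arXiv:2206.02348.

Jin, J., Mackey, L., and Syrgkanis, V. (2025), 'It's Hard to Be Normal: The Impact of Noise on Structure-Agnostic Estimation', arXiv:2507.02275.

Jirak, M., Meister, A., and Reiß, M. (2014), 'Adaptive Function Estimation in Nonparametric Regression with One-Sided Errors', *The Annals of Statistics*, 42, 1970–2002.

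Kassi, O., and Patilea, V. (2025), 'Optimal Inference for the Mean of Random Functions', arXiv:2504.11025.

Mackey, L., Syrgkanis, V., and Zadik, I. (2018), 'Orthogonal Machine Learning: Power and Limitations', in *Proceedings of the 35th International Conference on Machine Learning*.

Revuz, D., and Yor, M. (1999), *Continuous Martingales and Brownian Motion* (3rd ed.), Berlin: Springer.

Stone, C.J. (1975), 'Adaptive Maximum Likelihood Estimators of a Location Parameter', *The Annals of Statistics*, 3, 267–284.

van der Vaart, A.W., and Wellner, J.A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.

## Appendix

### A.1. Preliminaries

We repeatedly use $\|g^{(l)}\|_\infty\le\|g\|_{\mathbb H}$ for $l\le L+1$. Let $B_J$ denote the B-splines of order $p$ on $K$ equal subintervals.

**Lemma A.1.** *There is $\kappa_p\in(0,1)$, depending only on $p$, such that for $K\le\kappa_pN$ the fit $\Pi_K$ is well defined and*

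$$\|\Pi_Ku\|_\infty\le C\max_J\Big|\frac KN\sum_jB_J(x_j)u_j\Big|\le C\max_j|u_j| .$$

*Proof.* Let $V=(\int B_JB_{J'})$ and $\hat V=(N^{-1}\sum_jB_J(x_j)B_{J'}(x_j))$. Lemma A.3 of Cao et al. (2012) states that $\|V^{-1}\|_\infty\le C_pK$. The matrix $\hat V-V$ is banded, and its entries are $O(1/N)$ because the products $B_JB_{J'}$ have uniformly bounded variation. For small $\kappa_p$, a Neumann series therefore gives $\|\hat V^{-1}\|_\infty\le2C_pK$. The B-splines are nonnegative and sum to one, and each is nonzero at no more than $CN/K$ grid points. Both inequalities follow. ∎

**Lemma A.2.** *Uniformly over $\mathcal P$,*

$$\pi_n:=\max_jE\big[(\Delta_{1j}/\delta)^21\{|\Delta_{1j}|>\delta\}\big]\le\delta\min(n^{-1/2},N^{-1}).$$

*Proof.* Let $U$ be the maximum of $|\eta_1(x_{j'})-\eta_1(x_j)|$ over the $k^2$ neighbours $j'$. Let $W$ be the absolute value of the median of the block averages of $\sigma_{j'}\varepsilon_{1j'}$. Then $|\Delta_{1j}|\le U+W$, so

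$$\Delta_{1j}^21\{|\Delta_{1j}|>\delta\}\le4U^21\{U>\delta/2\}+4W^21\{W>\delta/2\}.$$

By (B1) and (B2), $EU^q\le Ck^2(k^2/N)^{q\beta}$. By (B4) and the choice of $a$, $N^{-(q\beta-p)}\le n^{-5aq}\log^qn$. Since $\delta^{-q}k^{2+2q\beta}\le Cn^{4aq}$,

$$\delta^{-2}E[U^21\{U>\delta/2\}]\le C\delta^{-q}EU^q\le CN^{-p}n^{-aq}\log^qn .$$

Here $n^{-aq}\le\delta^8$ and $N^{-p}\le\min(n^{-1/2}\log^pn,\,N^{-1})$.

If $W>t$, at least half of the $k$ independent block averages exceed $t$ in absolute value. Chebyshev's inequality gives $P(W>t)\le\{4M^2/(kt^2)\}^{k/2}$. Since $k\delta^2\to\infty$, integration yields $E[W^21\{W>\delta/2\}]\le\delta^2e^{-k}$, which is smaller than every power of $1/n$. ∎

**Lemma A.3.** *Let $0<r\le1$ and $f=f_r$, and write $[u]=(\int u^2/f)^{1/2}$.*

(a) *$\|u\|_1\le[u]$, and $\int(f^{(l)}/f)^4f\le C_lr^{-4l}$. In particular, $[f^{(l)}]\le C_lr^{-l}$.*

(b) *$[f']^2\le\sqrt3\,[f'']$, and $\|f^{(l)}\|_1\le C_s\|f^{(s)}\|_1^{l/s}$ for $1\le l\le s$.*

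(c) *$\mathcal I(r)\le C\{1+\mathcal J(r)\}$.*

*Proof.* The first claim in (a) is the Cauchy–Schwarz inequality. For the second, put $X=\varepsilon+rZ$. Then $f^{(l)}(X)/f(X)=(-r)^{-l}E\{H_l(Z)\mid X\}$, where $H_l$ is the Hermite polynomial, and Jensen's inequality applies.

The first inequality in (b) is contained in Theorem 1.3 of Bobkov (2024). The second is the Landau–Kolmogorov inequality in $L^1$; see Section 4 of the same paper.

For (c) we use Glaeser's classical argument. Put $\bar f(y)=\sup_{|t|\le1}|f''(y+t)|$. Since $f>0$, Taylor's formula gives $|f'|\le f/t+t\bar f/2$ for $0<t\le1$. Taking $t=\{f/(f+\bar f)\}^{1/2}$ yields $(f')^2/f\le\frac94(f+\bar f)$. Moreover,

$$\int\bar f\le\|f''\|_1+2\|f'''\|_1\le C(1+\|f'''\|_1).$$

Thus $\mathcal I(r)\le C(1+\|f'''\|_1)$. Together with $\mathcal I(r)\le\sqrt3[f'']$, this proves (c). ∎

### A.2. Proofs of the propositions

*Proof of Proposition 3.1.* Put $\ell_l(g)=Eg^{(l)}(\varepsilon)$ and $\|g\|_\lambda^2=Eg^2(\varepsilon)+\lambda\|g\|_{\mathbb H}^2$.

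*Duality.* The functionals $\ell_1,\dots,\ell_L$ are bounded on $\mathbb H$. They are linearly independent: by Fourier transformation, a vanishing combination gives a polynomial whose product with the characteristic function of $F$ is zero. Hence there are fixed $g_1,\dots,g_L\in\mathbb H$ with $\ell_l(g_s)=1_{\{l=s\}}$. It follows that (5) has a unique minimiser $g^*$ and that $v_n\le\|g_1\|_\lambda^2\le C$.

In the inner product of $\|\cdot\|_\lambda$, the minimiser is orthogonal to the common kernel of the $\ell_l$. Therefore $\langle g^*,\cdot\rangle_\lambda=v_n\sum_lc_l\ell_l$ for some numbers $c_l$, and evaluation at $g^*$ gives $c_1=1$. With $A=v_n^{-1/2}\ge c$, we obtain

$$\Big|\sum_{l=1}^Lc_l\ell_l(g)\Big|\le A\|g\|_\lambda\quad(g\in\mathbb H). \tag{A1}$$

Taking $g=g_l$ shows that $|c_l|\le CA$.

*Smoothing.* Let $r_*=\lambda^{1/(8L+4)}$ and $r_*\le r\le1$, and put $w=\sum_l(-1)^lc_lf_r^{(l)}$. We claim that

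$$\int w^2/f_r\le CA^2. \tag{A2}$$

For $u\in L^2(\mathbb R)$, let $g$ be the convolution of $u$ with the $N(0,r^2)$ density. Then $\sum_lc_l\ell_l(g)=\int uw$. By the inequalities of Jensen and Young,

$$\|g\|_\lambda^2\le\int u^2(f_r+z),\qquad z=C\lambda r^{-2L-4}.$$

Taking $u=w/(f_r+z)$ in (A1) gives $\int w^2/(f_r+z)\le A^2$. So the set $\{f_r>z\}$ contributes at most $2A^2$ to (A2).

The law $F_r$ has second moment at most 2. Hence $F_r(\{f_r\le z\})\le2Tz+2T^{-2}$ for every $T>0$, and $T=z^{-1/3}$ gives the bound $4z^{2/3}$. By the Cauchy–Schwarz inequality and Lemma A.3(a), the set $\{f_r\le z\}$ contributes at most

$$CA^2r^{-2L}z^{1/3}=CA^2(\lambda r^{-8L-4})^{1/3}\le CA^2 .$$

This proves (A2).

*Choice of a scale.* Take any $1\ge r_1\ge\dots\ge r_L\ge r_*$. We claim that, with $C$ independent of $n$ and of these scales,

$$\mathcal I(r_1)\le CA^2\quad\text{or}\quad\mathcal J(r_s)\le CA^3r_{s-1}^{-3L}\ \text{ for some }2\le s\le L. \tag{A3}$$

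Let $s$ be the largest $l\ge2$ with $|c_l|>r_{l-1}^L$, and put $s=1$ if there is none. Write $f=f_{r_s}$ and use the notation of Lemma A.3. For $l>s$ we have $|c_l|\le r_s^L$, so $[c_lf^{(l)}]\le C$. Thus (A2) gives

$$\Big[\sum_{l\le s}(-1)^lc_lf^{(l)}\Big]\le CA .$$

If $s=1$, this is the first alternative in (A3). Otherwise, divide by $|c_s|$ and put $\Lambda=CAr_{s-1}^{-L}$, with $C$ large enough that $\Lambda\ge1$.

If $s=2$, then $[f'']\le\Lambda(1+[f'])$. Lemma A.3(b) gives $[f'']\le C\Lambda^2$.

If $s\ge3$, Lemma A.3(a) and (b) give

$$\|f^{(s)}\|_1\le\Lambda\Big(1+C\sum_{l<s}\|f^{(s)}\|_1^{l/s}\Big).$$

Hence $\|f^{(s)}\|_1\le C\Lambda^s$, and so $\|f'''\|_1\le C\Lambda^3$.

In both cases $\mathcal J(r_s)\le C\Lambda^3$, which proves (A3).

*Conclusion.* Suppose that $I(F)=\infty$. Then $\mathcal I(r)\to\infty$, and $\mathcal J(r)\to\infty$ by Lemma A.3(c). Given $t>0$, choose $r_1$ with $\mathcal I(r_1)\ge t^2$. Then choose successively $r_l\le r_{l-1}$ with $\mathcal J(r_l)\ge t^3r_{l-1}^{-3L}$. For large $n$ we have $r_*\le r_L$, and (A3) gives $A\ge ct$. Since $t$ is arbitrary, $v_n\to0$.

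Under (F1), choose the scales so that $r_L=r_*$ and $r_l=r_{l-1}^{(3L+3)/\epsilon}$. Then $r_1=n^{-c}$. The second alternative in (A3) now implies $r_{s-1}^{-3}\le CA^3$, and hence $\mathcal I(r_1)\le r_1^{-2}\le CA^2$. So either alternative gives $v_n\le C/\mathcal I(r_1)$. ∎

*Proof of Proposition 3.2.* Point evaluation has norm at most one on the Sobolev space $H^1(\mathbb R)$. The functional $u\mapsto\mathbb P_{\mathcal D,j}u-Eu(R_{1j})$ is thus an average of bounded, centred, iid Hilbert-space vectors. Its expected norm is $O(n^{-1/2})$. The bounded differences inequality and $N\le n^\theta$ give an event of probability at least $1-1/n$ on which

$$|\mathbb P_{\mathcal D,j}u-Eu(R_{1j})|\le C\|u\|_{H^1}(\log n/n)^{1/2}\quad\text{for all }u\text{ and }j. \tag{A4}$$

We work on this event. Under (H) it suffices to treat $j=1$. We omit $\mathcal D$ and $j$ from the notation, and expectations are taken with the function $g$ held fixed.

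*Variance.* We have $\|g^2\|_{H^1}\le2\|g\|_{\mathbb H}^2$ and $\|(g^2)'\|_\infty\le2\|g\|_{\mathbb H}^2$. Also $E|\Delta|\le2\delta$ by Lemma A.2. Hence, for all $g\in\mathbb H$,

$$|\mathbb Pg^2-Eg^2(\sigma\varepsilon)|\le C\delta\|g\|_{\mathbb H}^2\le\lambda\|g\|_{\mathbb H}^2 . \tag{A5}$$

In particular, $Eg^2(\sigma\varepsilon)\le\mathcal Q(g)$.

Put $g_0(y)=\sigma g^*(y/\sigma)$. Under (S), the function $-g^*(-y)$ also solves (5), so $g^*$ and $g_0$ are odd. Thus $g_0$ is admissible in either case. It satisfies

$$Eg_0^{(l)}(\sigma\varepsilon)=1_{\{l=1\}}\quad(1\le l\le L),\qquad 1\le\|g_0\|_{\mathbb H}\le C\|g^*\|_{\mathbb H}.$$

Apply Taylor's formula to $t\mapsto Eg_0^{(l)}(\sigma\varepsilon+t)$ on $|t|\le\delta$, and use $P(|\Delta|>\delta)\le\pi_n$ and (A4). This gives

$$|\mathbb Pg_0^{(l)}-1_{\{l=1\}}|\le C\|g_0\|_{\mathbb H}\{\delta^{L+1-l}+\pi_n+(\log n/n)^{1/2}\}.$$

Since $n\delta^{2L}\le1$ and $n\pi_n^2\le1$, the last sum in (3), evaluated at $g_0$, is at most $C\delta\log n\,\|g_0\|_{\mathbb H}^2\le\lambda\|g_0\|_{\mathbb H}^2$. With (A5), we obtain $\mathcal Q(g_0)\le Cv_n$.

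The minimiser $g$ therefore satisfies $\mathcal Q(g)\le Cv_n\le C$. This proves the variance bound and gives $\|g\|_{\mathbb H}\le C\lambda^{-1/2}=C\delta^{-1/4}$.

*Bias.* The bound $\mathcal Q(g)\le C$ also gives $\delta^l|\mathbb Pg^{(l)}-1_{\{l=1\}}|\le Cn^{-1/2}\delta^{1/2}$. Since $E\gamma^{(l)}(\Delta)=Eg^{(l)}(R)-1_{\{l=1\}}$, (A4) yields

$$\delta^l|E\gamma^{(l)}(\Delta)|\le Cn^{-1/2}\delta^{1/2},\qquad1\le l\le L .$$

Put $b_l=\delta^l\gamma^{(l)}(0)$. For $|t|\le\delta$ and $0\le l\le L$,

$$\delta^l\gamma^{(l)}(t)=\sum_{s=0}^{L-l}b_{l+s}\frac{(t/\delta)^s}{s!}+O(\delta^{L+1}\|g\|_{\mathbb H}), \tag{A6}$$

and the remainder is $O(n^{-1/2}\delta^{3/4})$. For $l\ge1$, the event $\{|\Delta|>\delta\}$ contributes at most $(1+\|g\|_{\mathbb H})\pi_n\le Cn^{-1/2}\delta^{3/4}$ to $|E\gamma^{(l)}(\Delta)|$. Averaging (A6) at $t=\Delta$ over $\{|\Delta|\le\delta\}$ therefore gives

$$(1-\pi_n)|b_l|\le\sum_{s=l+1}^L|b_s|+Cn^{-1/2}\delta^{1/2},\qquad 1\le l\le L.$$

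Backward induction from $l=L$ shows that $|b_l|\le Cn^{-1/2}\delta^{1/2}$ for $1\le l\le L$. Now (A6) with $l=0$ completes the proof. ∎

*Proof of Proposition 3.3.* Put $\bar\chi=\bar m-m$. By the Marcinkiewicz–Zygmund inequality, $n^{1/2}\bar\chi$ satisfies (B2) with $M$ replaced by $C$. Since $q\beta>1$, Kolmogorov's criterion (Revuz and Yor 1999, Theorem I.2.1) shows that its Hölder seminorm of order $\beta_0$ has a uniformly bounded $q$th moment.

By Lemma A.1, $\|\Pi_Ku-u\|_\infty$ is at most $C$ times the uniform distance from $u$ to the spline space. This distance is at most $CK^{-p}$ for $u=m$. For $u=\bar\chi$, it is at most $C$ times the modulus of continuity at $1/K$ (de Boor 2001, Chapter XII). ∎

*Proof of Proposition 3.4.* Treat the contribution of each half separately. Condition on the other half, assuming that the event of Proposition 3.2 occurs for it. The variables $\hat g_{ij}(\sigma_j\varepsilon_{ij})-\mu_i$ are then centred and independent over $(i,j)$. They are bounded by $C\delta^{-1/4}$, and their variances are at most $\hat v_{\mathcal D}\le\hat v$, where $\mathcal D$ is the conditioning half.

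The contribution to $KN^{-1}\sum_jB_J(x_j)e_j$ contains at most $CnN/K$ of these variables, with weights at most $K/(nN)$. Apply Bernstein's inequality, take a union bound over the $O(N^2)$ pairs $(K,J)$, and use Lemma A.1. This proves the first claim. The second follows from Chebyshev's inequality under the same conditioning. ∎

*Proof of Proposition 3.5.* Condition as in the preceding proof. For each $j$, the $D_{ij}$ are iid within the half, and $|D_{ij}|\le C\delta^{-1/4}|\Delta_{ij}|$. Since $\Delta_{ij}$ and $\varepsilon_{ij}$ are independent, Proposition 3.2 and Lemma A.2 give

$$|ED_{ij}|=|E\gamma(\Delta_{ij})-\gamma(0)|\le Cn^{-1/2}\delta^{1/2}+C\delta^{3/4}\pi_n\le Cn^{-1/2}\delta^{1/2}.$$

Split $D_{ij}$ according to whether $|\Delta_{ij}|\le\delta$. The first part is bounded by $C\delta^{3/4}$. By Hoeffding's inequality, its centred averages are $O_P\{\delta^{3/4}(\log n/n)^{1/2}\}$ uniformly in $j$.

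The second part has second moment at most $C\delta^{3/2}\pi_n\le C\delta^{5/2}/N$. Summing over $j$, the maximum of its centred averages has second moment at most $C\delta^{5/2}/n$. ∎

### A.3. Proof of Theorem 2.1(i)

We use disjoint bumps, as is usual for uniform loss (compare Berger et al. 2024). A small perturbation of the curves serves to smooth the error law.

Since $N/T_n$ does not tend to infinity, we may pass to a subsequence on which one of the following holds:

- Case 1: $N\le Cn^{1/(2p)}$.
- Case 2: $n^{1/(2p)}\le N\le Cn^{1/(2p)}\log n/\mathcal I(1/n)$.

In both cases $N=o(n)$. Let $\chi_i$ interpolate linearly the values $n^{-1}\sigma(x_j)\omega_{ij}$, $0\le j\le N$, where the $\omega_{ij}$ are iid standard normal. Then (B2) holds for large $n$, and $\|\bar\chi\|_\infty=o_P(n^{-1/2})$. Moreover,

$$Y_{ij}=m(x_j)+\sigma_j(\varepsilon_{ij}+\omega_{ij}/n)$$

are independent, and the variables in parentheses have density $f_{1/n}$.

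Take a smooth $\psi$ supported in $(0,1)$, with $0\le\psi\le\psi(1/2)=1$. Put $K=N$ in Case 1 and $K=\lceil n^{1/(2p)}\rceil$ in Case 2. For $\tau\in\{0,1\}^K$, let

$$m_\tau(x)=t\sum_{J=1}^K\tau_J\psi(Kx-J+1),\qquad t=c_0K^{-p}.$$

For small $c_0>0$ these functions satisfy (B1). In both cases $t\ge cn^{-1/2}$.

Give $\tau$ the uniform prior. If $\|\hat m-\bar m\|_\infty<t/4$ and $\|\bar\chi\|_\infty<t/4$, then thresholding $\hat m$ at the cell midpoints recovers $\tau$. It therefore suffices to show that every rule recovers $\tau$ with probability tending to zero.

In Case 1, every $m_\tau$ vanishes on the grid, so this probability is $2^{-N}$. This argument does not involve the errors.

In Case 2, the likelihood factorises over the cells, and each cell contains at most $3N/K$ grid points. By (8), the Hellinger affinity between $\tau_J=0$ and $\tau_J=1$ for one reading is at least $1-M^2t^2\mathcal I(1/n)/8$. Here $t^2\le c_0^2/n$ and $\mathcal I(1/n)\le C\log n$. The affinity $\rho$ for a whole cell thus satisfies

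$$\rho\ge\exp\{-CnNK^{-1}t^2\mathcal I(1/n)\}\ge\exp(-Cc_0^2\log n)\ge n^{-1/(8p)}$$

when $c_0$ is small. By Le Cam's inequality, the Bayes error for each $\tau_J$ is at least $\rho^2/4$. The probability of recovering all coordinates is therefore at most

$$(1-n^{-1/(4p)}/4)^K\to0. \qquad ∎$$

*Proof of the claim in Example 5.3.* Take $\chi=0$, $m=m_\tau$ and $\sigma=1+m_\tau$. Then $Y_{ij}+1$ is exponential with mean $1+m_\tau(x_j)$. For $s\ge0$, the affinity between exponential laws with means 1 and $1+s$ is

$$2\sqrt{1+s}/(2+s)\ge1-s^2/8 .$$

The preceding proof applies with $\mathcal I(1/n)$ replaced by 1. ∎

### A.4. Proof of Corollary 2.4

The Hölder bound in the proof of Proposition 3.3 gives tightness of $n^{1/2}\bar\chi$ in $C[0,1]$ and shows that $E\|\chi\|_\infty^2<\infty$. With the finite-dimensional central limit theorem, $n^{1/2}\bar\chi$ converges weakly to a centred Gaussian process $\mathbb G$ with covariance $G$. By Theorem 2.3, so does $n^{1/2}(\hat m-m)$.

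Lemma A.2 gives $E\max_j\Delta_{1j}^2\le\delta^2(1+N\pi_n)\le2\delta^2$. Hence

$$\max_jn^{-1}\sum_i\Delta_{ij}^2=O_P(\delta^2).$$

Together with the law of large numbers in $C[0,1]$, this shows that $\hat s(x)\to G(x,x)^{1/2}$ uniformly in probability. By the Gaussian maximal inequality, it also shows that

$$\max_j\Big|n^{-1/2}\sum_iZ_i\big\{\check\eta_{ij}-\chi_i(x_j)+\bar\chi(x_j)\big\}\Big|=O_P\{\delta(\log n)^{1/2}\}=o_P(1).$$

The multiplier central limit theorem (van der Vaart and Wellner 1996, Theorem 2.9.6) states that, when $\chi$ satisfies the central limit theorem, the conditional law of $n^{-1/2}\sum_iZ_i\chi_i$ converges in probability to that of $\mathbb G$. The centring term $n^{-1/2}\bar\chi\sum_iZ_i$ is negligible.

The conditional law of the maximum in Section 4 thus converges in probability to that of $\sup_x|\mathbb G(x)|/G(x,x)^{1/2}$. This supremum is the norm of a nonzero centred Gaussian element of $C[0,1]$, so its distribution function is continuous and strictly increasing on $(0,\infty)$. Hence $\hat Q_{1-\alpha}$ converges in probability to its $(1-\alpha)$ quantile, and the coverage statement follows from Slutsky's lemma. ∎
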